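# When Correlated Play Looks Independent in the Aggregate: The Case of the El Farol Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that no player's decision to attend the El Farol bar tells her much about how many others attend. Must attendance look as if the players had decided independently? Let $I$ be the sum, over the players, of the mutual information between a player's decision and the attendance of the others. I prove that, for any joint distribution of $N$ binary decisions, attendance is within total variation distance $C\sqrt I$ of attendance under independent play with the same marginals. The constant is universal and the order is optimal. Consequently, in two-action congestion games with normalized payoffs, the marginals of any correlated equilibrium form an $O(\sqrt I)$-Nash equilibrium. With three bars the attendance result still holds at $I=0$, but no bound of this kind is uniform in $N$: the distance can stay bounded away from zero while $I=O(1/N)$.

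## 1. Introduction

In the El Farol problem of Arthur (1994), each agent forecasts the attendance at a bar and goes if her forecast is below a threshold. Zambrano (2004) recasts the problem as a prediction game and argues that its correlated equilibria coincide with its Nash equilibria. His argument rests on an appealing principle: if a player's recommendation does not change her prediction of attendance, then correlation makes no difference.

This paper asks whether that principle is true. There is room for doubt. If each action is independent of the *profile* of the other actions, then all the actions are independent. But the players here forecast only a head count. A player can be independent of the count while agreeing with her neighbor almost every week.

The question matters for two reasons. First, equilibrium alone does not tie correlated play to Nash play. With 100 players and a threshold of 60, mean attendance in a correlated equilibrium can be as high as 75 (Theorem 1), so Zambrano's Theorem 3 needs a further hypothesis. Second, a user of a congested resource typically observes only her own action and the total load. A hypothesis about those two variables is one she can check from her own records.

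The answer has three parts.

- If each action is exactly independent of the sum of the others, the aggregate has exactly the distribution it would have under independent play (Theorem 2).
- With two actions this conclusion is stable, uniformly in the number of players and in their attendance probabilities (Theorem 3). This is the main result. It makes uninformative correlated equilibria of congestion games approximately Nash (Theorem 4).
- With three actions, uniform stability fails (Theorem 5).

Section 2 describes the game and its correlated equilibria. Section 3 treats the exact case and Section 4 the approximate one. Section 5 discusses earlier work and Section 6 concludes. The longer proofs are in the Appendix.

## 2. The El Farol Problem

### 2.1. The Prediction Game

There are $N$ players and an integer threshold $c$, with $0<c<N$. Player $i$ chooses a forecast $a_i\in\{0,\dots,N\}$ and attends if it is below $c$. Write

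$$X_i=1_{\{a_i<c\}},\qquad S=\sum_i X_i,\qquad S_i=S-X_i .$$

Her payoff is $-|a_i-S_i|$.[^1] A *correlated equilibrium* (Aumann 1974) is a joint distribution of recommended actions under which each recommendation is optimal for the player who receives it.

[^1]: This is the definition in Section 3.1 of Zambrano (2004). In his appendix a player counts herself in the attendance but ignores her effect on it. Under that convention the argument for Theorem 1 forces both $P(S\ge c)<1/2$ and $P(S<c)<1/2$, so there is no equilibrium.

### 2.2. The Puzzle

Write $E[Y;A]$ for $E[Y1_A]$.

**THEOREM 1:** *A distribution on $\{0,\dots,N\}$ is the distribution of $S$ in some correlated equilibrium of the prediction game if and only if*

$$E[S;\,S>c]\le E[S;\,S\le c]\quad\text{and}\quad E[N-S;\,S<c]\le E[N-S;\,S\ge c]. \tag{1}$$

*For $N=100$ and $c=60$, the possible values of $E[S]$ form the interval $[300/7,\,75]$.*

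*Proof:* In the Appendix.

The inequalities (1) make $c$ the unique median of $S$. A sum of independent binary variables has a median within one of its mean (Jogdeo and Samuels 1968). Hence mean attendance is within one of $c$ in every Nash equilibrium, as Zambrano observed, and also in every mixture of Nash equilibria. Correlated equilibria can therefore look quite different from Nash equilibria.

Equilibrium controls only a median of each player's conditional forecast. The puzzle is what happens when the whole forecast is unaffected, or nearly unaffected, by her recommendation.

## 3. Uninformative Play

For any random $X_1,\dots,X_N$, let $X_1^*,\dots,X_N^*$ be independent with the same marginals. Define $S^*$ and $S_i^*$ accordingly.

**THEOREM 2:** *Let $X_1,\dots,X_N$ take finitely many values in $\mathbb R^d$. If $X_i$ is independent of $S_i$ for every $i$, then $S$ is distributed as $S^*$, and each $S_i$ is distributed as $S_i^*$.*

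*Proof:* Put $M(t)=Ee^{t\cdot S}$ and $M_i(t)=Ee^{t\cdot X_i}$. The hypothesis gives $Ee^{t\cdot S_i}=M/M_i$ and

$$\nabla M=\sum_i E[X_ie^{t\cdot X_i}]\,Ee^{t\cdot S_i}=M\sum_i\nabla\log M_i .$$

Since $M(0)=1$, it follows that $M=\prod_iM_i$. Then $Ee^{t\cdot S_i}=\prod_{j\ne i}M_j$. ■

**COROLLARY 1:** *Consider a finite game in which action $a_i$ contributes a vector $X_i(a_i)$ to the aggregate and player $i$'s payoff depends only on $(a_i,S_i)$. If each $a_i$ is independent of $S_i$ in a correlated equilibrium, then its marginals form a Nash equilibrium with the same distribution of $S$.*

*Proof:* Every recommendation is a best response to the unconditional distribution of $S_i$. By Theorem 2 this is the distribution of $S_i^*$, and $S$ is distributed as $S^*$. ■

The hypothesis is much weaker than independence. Seat the players around a table, draw $S$ from the binomial distribution with parameters $N$ and $1/2$, and send a uniformly placed arc of $S$ consecutive players to the bar. Each pair $(X_i,S)$ is distributed as under independent fair coins, so $X_i$ is independent of $S_i$. Yet two neighbors agree with probability at least $1-2/N$.

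## 4. When Little Information Leads to Equilibrium

Empirical frequencies rarely satisfy an exact independence condition, so an approximate statement is needed. Let $I_i$ be the mutual information between $X_i$ and $S_i$, in nats, and put

$$I=\sum_i I_i .$$

Let $d_{TV}(S,S^*)=\frac12\sum_k|P(S=k)-P(S^*=k)|$. Throughout, $C$ denotes a universal constant whose value may change from line to line.

**THEOREM 3:** *For every $N$ and every joint distribution of $X_1,\dots,X_N\in\{0,1\}$,*

$$d_{TV}(S,S^*)\le C\sqrt I .$$

*The order is optimal: for all large $N$ and all $\varepsilon\in(0,1/2]$, there is a distribution with every $I_i\le\varepsilon^2/N$ and $d_{TV}(S,S^*)\ge\varepsilon/C$.*

*Proof:* In the Appendix.

The idea is that the generating function of $S$ solves the same differential equation as that of $S^*$, up to a forcing term controlled by $I$. The generating function of $S^*$ has only nonpositive real zeros, so its modulus decreases along each half circle from the positive axis to the negative one. This damps the forcing enough to remove all dependence on $N$.

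For the strategic consequence, call a two-action game a *normalized congestion game* if player $i$'s gain from attending rather than staying home is a function $u_i(S_i)$ with

$$\sum_k|u_i(k+1)-u_i(k)|\le1 .$$

This covers all monotone gains with range at most one, and the gains may differ across players. The El Farol attendance game has $u_i(k)=1_{\{k<c\}}-\frac12$. By the proof of Theorem 1, the decisions in any correlated equilibrium of the prediction game form a correlated equilibrium of this attendance game.

**THEOREM 4:** *Let $X$ be a correlated equilibrium of a normalized congestion game. Under the independent profile $X^*$, no player can gain more than $C\sqrt I$ by deviating.*

*Proof:* In the Appendix.

Now let each player choose among three bars. Then $X_i$ is one of the three coordinate vectors of $\mathbb R^3$, and $S$ lists the three attendances. Theorem 2 still applies, but Theorem 3 has no counterpart.

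**THEOREM 5:** *With three bars, for every sufficiently large $N$ divisible by six, there is a joint distribution of choices with*

$$I\le C/N\qquad\text{and}\qquad d_{TV}(S,S^*)>1/125 .$$

*Proof:* In the Appendix.

### 4.1. Remarks

First, Theorem 3 assumes no equilibrium and no randomization. It applies to the empirical distribution of any finite record of attendance decisions, including a deterministic one. It thus gives a sufficient condition for a deterministic population to produce the histogram of independent mixed strategies.

Second, I do not claim that Arthur's agents meet this condition. By the Pinsker and Cauchy–Schwarz inequalities,

$$\operatorname{Var}S-\sum_i\operatorname{Var}X_i=\sum_i\operatorname{Cov}(X_i,S_i)\le\sqrt{NI/2}\,\Big(\sqrt{\operatorname{Var}S}+\tfrac12\Big).$$

Zambrano reports a standard deviation of 12.8 with $N=100$, whereas independent play allows at most 5. The inequality shows that $I>2$ in his run.

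Third, the second part of Theorem 3 shows why the information must be summed over the players. It is not enough that each $I_i$ tend to zero.

Fourth, I have not optimized $C$. The proof is designed for uniformity and is not meant to give useful numbers at $N=100$.

## 5. Related Literature

The question comes from the proof of Theorem 3 in Zambrano (2004), which compares the conditional and unconditional probabilities of a single attendance event. Theorem 1 shows that this is insufficient. Corollary 1 and Theorem 4 give the conclusion for aggregates when the whole forecast is compared.

The closest result in game theory is that of Aumann and Brandenburger (1995). They derive Nash equilibrium from a common prior, mutual knowledge of payoffs and rationality, and common knowledge of conjectures about the opponents' action profiles. Corollary 1 gives a counterpart that uses only conjectures about the aggregate. Suppose that, throughout a common-knowledge event in a finite common-prior model, each player holds a fixed conjecture about $S_i$ and best responds to it. Conditional on that event, $a_i$ is independent of $S_i$, so the corollary applies.

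Mitsche, Saad, and Saia (2013) study the welfare gains from correlation in an extended El Farol game. Rudov, Sandomirskiy, and Yariv (2026) describe symmetric correlated equilibria of large symmetric games through mixtures of independent play. The present results require no symmetry.

### 5.1. Sums of Dependent Indicators

The standard information bound is $d_{TV}(S,S^*)\le\sqrt{T/2}$, where $T=\sum_iH(X_i)-H(X)$ is the total correlation and $H$ denotes entropy. Kontoyiannis, Harremoës, and Johnson (2005) use $T$ in this way for Poisson approximation, and Austin (2020) studies it in general.

By the chain rule, $T$ is at most the sum of the mutual informations between each $X_i$ and the full profile of the others. For exchangeable binary variables that sum equals $I$, so this case of Theorem 3 is classical. In general $I$ can be far smaller than $T$. The table example of Section 3 has $I=0$ and $T\ge N\log2-2\log N$.

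Measuring dependence through the conditional distribution of $S_i$ given $X_i$ goes back to the Stein–Chen method (Chen 1975; Barbour, Holst, and Janson 1992). There are related results for binomial approximation (Soon 1996) and translated Poisson approximation (Čekanavičius and Vaitkus 2001). Upadhye, Čekanavičius, and Vellaisamy (2017) obtain Stein operators from differential equations for generating functions, an idea that I also use. These works approximate $S$ by families with few parameters, so their errors generally remain positive under independence. Theorem 3 compares $S$ with $S^*$ itself and has no such remainder.

Lemma 2 below adapts a familiar Stein-type concentration argument (see Chatterjee 2007). The passage from weighted Fourier estimates to total variation is also standard (see Čekanavičius 2016). The conclusion of Theorem 2 is akin to sub-independence (Hamedani and Maadooliat 2015). Its proof is short enough that it may have been noticed before, though I know of no reference. The main contributions are Theorems 3–5.

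## 6. Conclusions

When players choose between going out and staying home, correlation can change the distribution of attendance only to the extent that it informs them about attendance. The bound holds however numerous and heterogeneous they are. With three bars, correlation can have a fixed effect on the attendance figures while the total information it conveys tends to zero.

I leave open whether, for binary actions, the relative entropy of $S$ with respect to $S^*$ is always at most $I$. That would give Theorem 3 with $C=1/\sqrt2$.

## Appendix

*Proof of Theorem 1:* A forecast minimizes expected absolute error exactly when it is a median. In equilibrium, a recommendation $a_i<c$ therefore implies $P(S_i\le c-1\mid a_i)\ge\frac12$. For such a recommendation $S=S_i+1$, so

$$E[X_i;\,S>c]\le E[X_i;\,S\le c].$$

Likewise, $a_i\ge c$ implies $P(S_i\ge c\mid a_i)\ge\frac12$ and $S=S_i$, so

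$$E[1-X_i;\,S<c]\le E[1-X_i;\,S\ge c].$$

Summing over $i$ gives (1).

Conversely, draw $S$ from a distribution satisfying (1) and choose the $S$ attendees uniformly. By (1), the smallest median of $S_i$ given $X_i=1$ is below $c$, and the largest median given $X_i=0$ is at least $c$. Recommending these two numbers, respectively, is a correlated equilibrium.

Now let $N=100$ and $c=60$. With $t=P(S\le60)$, (1) gives $ES\le\min(120t,\,100-40t)\le75$. With $t'=P(S\ge60)$, it gives $E[100-S]\le\min(80t',\,100-60t')\le400/7$. The first bound is attained by masses $5/8$ at 60 and $3/8$ at 100. The second is attained by masses $5/7$ at 60 and $2/7$ at 0. Both distributions satisfy (1), and so do their mixtures. ■

### Preliminaries for Theorem 3

Put $p_i=P(X_i=1)$, $q_i=1-p_i$, $v_i=p_iq_i$, and

$$\mu=\sum_ip_i,\qquad \tau^2=1+\sum_iv_i,\qquad x(k)=\frac{k-\mu}{\tau}.$$

Let $w_i(k)=P(S_i=k)$ and $m_i(k)=P(X_i=1\mid S_i=k)$, with $m_i(k)=p_i$ if $w_i(k)=0$. Set

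$$r_i(k)=w_i(k)\,(m_i(k)-p_i).$$

Then $I_i=\sum_kw_i(k)\,d(m_i(k)\|p_i)$, where $d$ is binary relative entropy. Conditioning on $X_i$ shows that, for any function $f$,

$$E[(X_i-p_i)f(S);\,S_i=k]=r_i(k)\big(q_if(k+1)+p_if(k)\big)+v_iw_i(k)\big(f(k+1)-f(k)\big). \tag{2}$$

**LEMMA 1:** *For every bounded $f\ge0$,*

$$\sum_k|r_i(k)|f(k)\le2\sqrt{v_iI_i\,E[f(S_i)^2]}+2I_i\,1_{\{v_i<1/8\}}\sup f .$$

*Proof:* If $v_i=0$ then $r_i=0$, so assume $v_i>0$. Drop the indices and write $d=d(m\|p)$. If $v\ge1/8$, Pinsker's inequality gives $(m-p)^2\le d/2\le4vd$. In every case,

$$d=\int_p^m\frac{m-s}{s(1-s)}\,ds\ge\frac{(m-p)^2}{2(v+|m-p|)},$$

so $|m-p|\le\sqrt{2vd}+2d$. Thus $|m-p|\le2\sqrt{vd}+2d\,1_{\{v<1/8\}}$. Multiply by $w(k)f(k)$, sum over $k$, and apply Cauchy–Schwarz. ■

**LEMMA 2:** *Suppose $0<I<1$, and let $\psi(k)=\min(e^{|x(k)|},1/I)$. Then $E\psi(S)\le C$.*

*Proof:* Let $f(k)=\min(e^{x(k)},1/I)$ and $A=Ef(S)$. Since $\tau\ge1$,

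$$0\le f(k+1)-f(k)\le2f(k)/\tau,\qquad f(k+1)\le3f(k).$$

Also $Ef(S_i)\le A$ and $E[f(S_i)^2]\le A/I$. Sum (2) over $i$ and $k$. Lemma 1 and the inequality $\sum_i\sqrt{v_iI_i}\le\tau\sqrt I$ give

$$E[(S-\mu)f(S)]\le6\tau\sqrt A+6+2\tau A\le\tau(5A+9).$$

On the other hand, $(x(k)-6)f(k)\ge-e^5$ for all $k$, so the left side is at least $\tau(6A-e^5)$. Hence $A\le e^5+9$. Replacing every $X_i$ by $1-X_i$ gives the same bound with $-x$ in place of $x$. Adding the two bounds proves the lemma. ■

**LEMMA 3:** *Let $\beta\ge1$. Let $W$ be continuous on $[0,\pi)$, with $W\ge\beta^2$ everywhere and $W\le2\beta^2$ on $[0,\pi/2]$. Suppose that $y\ge0$ is Lipschitz, $y(0)\le1$, and almost everywhere*

$$y'(\theta)\le\sqrt{W(\theta)}-W(\theta)\,y(\theta)\sin\theta .$$

*Then $\int_0^\pi y^2\,d\theta\le C/\beta$.*

*Proof:* For $0\le s\le t\le\pi/2$ we have $\cos s-\cos t\ge t(t-s)/\pi$. Therefore

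$$\int_0^te^{-\beta^2(\cos s-\cos t)}ds\le\min\Big(t,\frac{\pi}{\beta^2t}\Big). \tag{3}$$

On $[0,\pi/2]$ we have $y'\le\sqrt2\beta-\beta^2y\sin\theta$. Integrating and using (3),

$$y(\theta)\le e^{-\beta^2(1-\cos\theta)}+\sqrt2\beta\min\Big(\theta,\frac{\pi}{\beta^2\theta}\Big)\le\frac{C}{1+\beta\theta}.$$

This interval thus contributes at most $C/\beta$, and $y(\pi/2)\le C/\beta$.

On $[\pi/2,\pi)$, use $2y\sqrt W\le Wy^2\sin\theta+1/\sin\theta$ to obtain

$$(y^2)'\le\frac1{\sin\theta}-\beta^2y^2\sin\theta .$$

It follows that, for $0<s\le\pi/2$,

$$y(\pi-s)^2\le\frac C{\beta^2}+\int_s^{\pi/2}\frac{e^{-\beta^2(\cos s-\cos t)}}{\sin t}\,dt .$$

Integrate over $s$, exchange the order of integration, and use (3) and $\sin t\ge2t/\pi$. The result is at most

$$\frac C{\beta^2}+\frac\pi2\int_0^{\infty}\min\Big(1,\frac{\pi}{\beta^2t^2}\Big)dt\le\frac C\beta .\qquad■$$

### The Remaining Proofs

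*Proof of Theorem 3:* The case $I=0$ is Theorem 2 and the case $I\ge1$ is trivial. Assume $0<I<1$.

*Step 1: Damping the tails.* Let

$$\eta(k)=\psi(k)e^{-|x(k)|}=\min\big(1,\,e^{-|x(k)|}/I\big).$$

Define the polynomials

$$G(z)=E[\eta(S)z^S],\qquad R_i(z)=E[\eta(S)(X_i-p_i)z^{S_i}],$$

$$\ell_i(z)=q_i+p_iz,\qquad Q=\prod_i\ell_i,\qquad D=G-G(1)Q=\sum_kD_kz^k .$$

Here $Q$ is the generating function of $S^*$. By Lemma 2 and Markov's inequality, $0\le1-G(1)\le P(\psi(S)=1/I)\le CI$. Hence

$$2d_{TV}(S,S^*)\le\sum_k|D_k|+CI. \tag{4}$$

*Step 2: The differential equation.* Checking the two values of $X_i$ shows that

$$\ell_i(z)X_iz^{S_i}=p_iz^S+(X_i-p_i)z^{S_i}.$$

The derivative of $z^S$ is $\sum_iX_iz^{S_i}$, so $G'=\sum_i(p_iG+R_i)/\ell_i$. Since $Q'/Q=\sum_ip_i/\ell_i$, we obtain, for $z\notin(-\infty,0]$,

$$D'=\frac{Q'}{Q}D+\sum_i\frac{R_i}{\ell_i},\qquad D(1)=0. \tag{5}$$

*Step 3: The forcing term.* Let $z=\rho e^{\mathrm i\theta}$, with $|\log\rho|\le1/(2\tau)$ and $0\le\theta<\pi$. Then

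$$\eta(k)\rho^{k-\mu}\le\sqrt{\eta(k)}\,e^{|x(k)|/2}=\sqrt{\psi(k)}\le I^{-1/2}.$$

Both $\log\eta$ and $\log\psi$ are $1/\tau$-Lipschitz. Hence $E\psi(S_i)\le C$, $\eta(k+1)\le3\eta(k)$, and

$$|\eta(k+1)-\eta(k)|\le2\eta(k)/\tau .$$

The last difference vanishes unless $\psi(k)\ge1/(eI)$, in which case $\sqrt{\psi(k)}\le\sqrt{eI}\,\psi(k)$.

The coefficients of $R_i$ are given by (2) with $f=\eta$. Bound the contribution of the first term in (2) by Lemma 1 applied to $\sqrt\psi$, and that of the second by the preceding observations. This gives

$$|R_i(z)|\le C\rho^\mu\Big(\sqrt{v_iI_i}+1_{\{v_i<1/8\}}\frac{I_i}{\sqrt I}+\frac{v_i\sqrt I}{\tau}\Big).$$

Define

$$W(z)=1+\sum_i\frac{v_i\rho}{|\ell_i(z)|^2}.$$

If $v_i<1/8$, then $\min(p_i,q_i)<0.15$. Since $e^{-1/2}\le\rho\le e^{1/2}$, this gives $|\ell_i(z)|\ge|q_i-p_i\rho|>1/3$. Use this for the middle term and Cauchy–Schwarz for the other two:

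$$\sum_i\frac{|R_i(z)|}{|\ell_i(z)|}\le C\rho^\mu\sqrt{I\,W(z)}. \tag{6}$$

*Step 4: Integrating the equation.* We have $|\ell_i(z)|^2=q_i^2+p_i^2\rho^2+2v_i\rho\cos\theta$. Therefore

$$\partial_\theta\log|Q(z)|=-(W(z)-1)\sin\theta. \tag{7}$$

Put $\beta=\sqrt{W(\rho)}\ge1$. The same formula shows that $W(z)\ge\beta^2$, and that $W(z)\le2\beta^2$ for $\theta\le\pi/2$. Since $\ell_i(\rho)$ lies between 1 and $\rho$, we have $\tau^2/2\le\beta^2\le2\tau^2$.

Jensen's inequality, and the bound $e^s\le1+s+s^2$ for $|s|\le1$, give

$$\rho^\mu\le Q(\rho)\le e^{1/4}\rho^\mu .$$

These estimates hold for every $\rho$ in the stated range. On the real segment from 1 to $\rho$, (5) and (6) therefore give $|(D/Q)'|\le C\tau\sqrt I$. The segment has length at most $1/\tau$, so $|D(\rho)|\le C\rho^\mu\sqrt I$.

Now let $h(\theta)=|D(\rho e^{\mathrm i\theta})|/(\rho^\mu\sqrt I)$. Then $h(0)\le C$, and (5)–(7) give, almost everywhere,

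$$h'\le C\sqrt W-(W-1)h\sin\theta .$$

For a large enough universal constant $C_1$, the function $y=e^{\cos\theta}h/C_1$ satisfies the hypotheses of Lemma 3. Hence $\int_0^\pi h^2\le C/\tau$.

*Step 5: Returning to coefficients.* The coefficients of $D$ are real, so Parseval's identity gives

$$\sum_kD_k^2\rho^{2(k-\mu)}\le CI/\tau .$$

Taking $\rho=e^{\pm1/(2\tau)}$ and adding yields $\sum_kD_k^2e^{|x(k)|}\le CI/\tau$. Since $\sum_ke^{-|x(k)|}\le C\tau$, Cauchy–Schwarz gives $\sum_k|D_k|\le C\sqrt I$. Together with (4), this proves the upper bound.

*Optimality.* Let $f(k)=\cos((k-N/2)/\sqrt N)$. Give each profile with attendance $k$ a probability proportional to $1+\varepsilon f(k)$. By symmetry $p_i=\frac12$. Moreover $|m_i(k)-\frac12|\le\varepsilon/(2\sqrt N)$. Since

$$d(m\|p)\le\frac{(m-p)^2}{p(1-p)}, \tag{8}$$

we get $I_i\le\varepsilon^2/N$. Finally,

$$d_{TV}(S,S^*)\ge\frac\varepsilon3\,E\big|f(S^*)-Ef(S^*)\big|,$$

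and the last expectation has a positive limit by the central limit theorem. ■

*Proof of Theorem 4:* Fix $i$. Interchanging the two actions for all players if necessary, assume $q_i\ge\frac12$. Put

$$F(k)=P(S_i\le k)-P(S_i^*\le k),\qquad\Delta(k)=P(S\le k)-P(S^*\le k).$$

We have

$$P(S\le k)=q_iP(S_i\le k)+p_iP(S_i\le k-1)-r_i(k),$$

and the same identity holds for the starred variables without the last term. So $B=F-\Delta$ satisfies

$$q_iB(k)+p_iB(k-1)=p_i\big(\Delta(k)-\Delta(k-1)\big)+r_i(k).$$

It follows that

$$|B(k)|\le|B(k-1)|+|\Delta(k)-\Delta(k-1)|+2|r_i(k)|,\qquad B(-1)=0.$$

Pinsker's inequality gives $\sum_k|r_i(k)|\le\sqrt{I_i/2}$. Hence, by Theorem 3,

$$\sup_k|F(k)|\le3d_{TV}(S,S^*)+\sqrt{2I_i}\le C\sqrt I .$$

Let $U=Eu_i(S_i)$ and $U^*=Eu_i(S_i^*)$. Summation by parts gives $|U-U^*|\le\sup_k|F(k)|$.

Put $\gamma=\sum_kr_i(k)u_i(k)$. Since $\sum_kr_i(k)=0$ and $u_i$ has range at most one, $|\gamma|\le\sqrt{I_i/2}$. The equilibrium conditions are

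$$E[X_iu_i(S_i)]\ge0\ge E[(1-X_i)u_i(S_i)],$$

that is, $-p_iU\le\gamma$ and $q_iU\le\gamma$. Under $X^*$, player $i$'s largest gain from deviating is $\max(q_iU^*,-p_iU^*)$. This is at most $|\gamma|+|U-U^*|\le C\sqrt I$. ■

*Proof of Theorem 5:* Index the bars by $j\in\mathbb Z/3\mathbb Z$, with coordinate vectors $e_j$. Put

$$b_j=e_{j+1}-e_j,\qquad\Lambda=\{y\in\mathbb Z^3:y_0+y_1+y_2=0\}.$$

Then $\sum_jb_j=0$, and $\sum_j(b_j\cdot y)b_j=3y$ for $y\in\Lambda$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\chi(y)=\omega^{y_1+2y_2}$, so that $\chi(y+b_j)=\omega\chi(y)$ for every $j$.

Let $N=6n$. There are $n$ players of each type $(j,p)$, where $p\in\{1/4,3/4\}$. Write $q=1-p$. A player of type $(j,p)$ goes either to bar $j$ (written $\xi_i=0$) or to bar $j+1$ (written $\xi_i=1$). Thus

$$S=(2n,2n,2n)+Y,\qquad Y=\sum_i\xi_ib_{j(i)}\in\Lambda .$$

I construct a distribution under which $\chi(Y)$ is biased.

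*Step 1: Two identities.* For $h\in\{0,1\}$, set

$$\alpha_{h,p}=\frac{p}{p+q\omega^h},\qquad\kappa_{h,p}=\alpha_{h,p}(1-\alpha_{h,p}),\qquad K_h=\kappa_{h,1/4}+\kappa_{h,3/4}.$$

Direct calculation gives $\alpha_{0,p}=p$, $|\alpha_{1,p}-p|<1/2$, $K_0=3/8$, and $K_1=6/49$. Define

$$g_h(y)=\chi(y)^he^{-|y|^2/(6nK_h)},\qquad f_h^{j,p}(y)=g_h(y)\Big(\alpha_{h,p}+\kappa_{h,p}\frac{b_j\cdot y}{3nK_h}\Big).$$

Since $0<K_1<K_0$, we have $|g_1|\le g_0$. The relations among the $b_j$ give

$$n\sum_{j,p}f_h^{j,p}(y)\,b_j=g_h(y)\,y. \tag{9}$$

Furthermore, uniformly for $|y|\le n^{2/3}$,

$$qf_h^{j,p}(y+b_j)-p\big(g_h(y)-f_h^{j,p}(y)\big)=O\Big(\frac{1+|y|^2/n}{n}\,g_0(y)\Big). \tag{10}$$

To see this, drop the indices and put $u=(b\cdot y)/(3nK)$. Then

$$f(y+b)=\omega^hg(y)\big[\alpha(1-\alpha u)+O(u^2+1/n)\big],$$

$$g(y)-f(y)=g(y)(1-\alpha)(1-\alpha u).$$

The main terms in (10) cancel because $q\omega^h\alpha=p(1-\alpha)$.

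*Step 2: The distribution.* On $\Omega=\{y\in\Lambda:|y|\le n^{2/3}\}$, let

$$\nu(y)=Z^{-1}\operatorname{Re}\big(g_0+\tfrac1{10}g_1\big)(y),\qquad A^{j,p}(y)=Z^{-1}\operatorname{Re}\big(f_0^{j,p}+\tfrac1{10}f_1^{j,p}\big)(y).$$

Set both to zero off $\Omega$, and choose $Z$ so that $\nu$ has total mass one. Then $Z$ is of order $n$, and $\nu\ge0.9\,g_0/Z$ on $\Omega$. Also

$$\big|A^{j,p}/\nu-p\big|\le1/18+O(n^{-1/3})\quad\text{on }\Omega,$$

so $A^{j,p}/\nu\in[1/8,7/8]$ for large $n$.

By (9), for each $y\in\Omega$ the vector $\big(nA^{j,p}(y)/\nu(y)\big)_{j,p}$ lies in the polytope

$$\Big\{L\in[0,n]^6:\ \sum_{j,p}L^{j,p}b_j=y\Big\}.$$

This is a network flow polytope with integer data, so its vertices are integral. The vector is therefore the mean of a random integer point $L$ of the polytope.

Draw $Y$ from $\nu$, then draw $L$, and then set $\xi_i=1$ for a uniformly chosen set of $L^{j,p}$ players of each type. For a player of type $(j,p)$,

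$$P(\xi_i=1,\,Y=y)=A^{j,p}(y).$$

*Step 3: The information is small.* Fix such a player and drop the type indices. The vector $Y_i=Y-\xi_ib$ is a translate of $S_i$. Put

$$w(y)=P(Y_i=y)=A(y+b)+\nu(y)-A(y),$$

$$r(y)=E[\xi_i-p;\,Y_i=y]=qA(y+b)-p\big(\nu(y)-A(y)\big).$$

The expected relative entropy of $P(\xi_i=1\mid Y_i)$ from $p$ equals $I_i+d(E\xi_i\|p)$. So (8) gives

$$I_i\le\frac1{pq}\sum_{y:\,w(y)>0}\frac{r(y)^2}{w(y)} .$$

When both $y$ and $y+b$ lie in $\Omega$, we have $w(y)\ge\nu(y)/8$. By (10), these terms total at most

$$\frac{C}{Zn^2}\sum_{y\in\Lambda}\big(1+|y|^2/n\big)^2g_0(y)=O(n^{-2}).$$

The other terms have $|y|\ge n^{2/3}-\sqrt2$ and $r^2/w\le w$. They total $O(e^{-n^{1/3}/C})$. Summing over the $6n$ players gives $I=O(1/n)$.

*Step 4: The distance is not small.* The function $\chi$ takes the values $1,\omega,\omega^2$ on the three cosets of its kernel in $\Lambda$. Taking Riemann sums on each coset gives, for integers $a$,

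$$\frac1n\sum_{y\in\Omega}\chi(y)^a|g_h(y)|\longrightarrow C_0K_h\,1_{\{3\mid a\}},$$

where $C_0>0$ does not depend on $h$. Since $\chi\operatorname{Re}g_1=\frac12(\chi^2+1)|g_1|$,

$$E\chi(Y)\longrightarrow\frac{K_1}{20K_0}=\frac4{245}.$$

Under independent play, write $Y^*=S^*-(2n,2n,2n)$ and $\pi_i=E\xi_i\in[1/8,7/8]$. Then

$$|E\chi(Y^*)|=\prod_i\big(1-3\pi_i(1-\pi_i)\big)^{1/2}\longrightarrow0 .$$

As $|\chi|=1$, it follows that $\liminf d_{TV}(S,S^*)\ge2/245>1/125$. ■

## References

ARTHUR, B. (1994) Inductive reasoning and bounded rationality, *American Economic Review* **84**(2), 406–411.

AUMANN, R. (1974) Subjectivity and correlation in randomized strategies, *Journal of Mathematical Economics* **1**, 67–96.

AUMANN, R., and A. BRANDENBURGER (1995) Epistemic conditions for Nash equilibrium, *Econometrica* **63**, 1161–1180.

AUSTIN, T. (2020) Multi-variate correlation and mixtures of product measures, *Kybernetika* **56**, 459–499.

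BARBOUR, A., L. HOLST, and S. JANSON (1992) *Poisson Approximation*. Oxford: Clarendon Press.

ČEKANAVIČIUS, V. (2016) *Approximation Methods in Probability Theory*. Cham: Springer.

ČEKANAVIČIUS, V., and P. VAITKUS (2001) Centered Poisson approximation via Stein's method, *Lithuanian Mathematical Journal* **41**, 319–329.

CHATTERJEE, S. (2007) Stein's method for concentration inequalities, *Probability Theory and Related Fields* **138**, 305–321.

CHEN, L. (1975) Poisson approximation for dependent trials, *Annals of Probability* **3**, 534–545.

HAMEDANI, G., and M. MAADOOLIAT (2015) *Sub-Independence: A Useful Concept*. New York: Nova Science.

JOGDEO, K., and S. SAMUELS (1968) Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation, *Annals of Mathematical Statistics* **39**, 1191–1195.

KONTOYIANNIS, I., P. HARREMOËS, and O. JOHNSON (2005) Entropy and the law of small numbers, *IEEE Transactions on Information Theory* **51**, 466–472.

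MITSCHE, D., G. SAAD, and J. SAIA (2013) The power of mediation in an extended El Farol game, arXiv:1307.7122.

RUDOV, K., F. SANDOMIRSKIY, and L. YARIV (2026) Extreme equilibria: The benefits of correlation, arXiv:2604.27258.

SOON, S. (1996) Binomial approximation for dependent indicators, *Statistica Sinica* **6**, 703–714.

UPADHYE, N., V. ČEKANAVIČIUS, and P. VELLAISAMY (2017) On Stein operators for discrete approximations, *Bernoulli* **23**, 2828–2859.

ZAMBRANO, E. (2004) The interplay between analytics and computation in the study of congestion externalities: The case of the El Farol problem, *Journal of Public Economic Theory* **6**(2), 375–395.
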